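# Classical Broadcast Channel Simulation with Entangled Receivers: The Sharp Factor $(L+1)/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much communication entanglement can save when a classical broadcast channel with $L$ receivers is simulated over private links, and the receivers may be correlated with one another as well as with the sender. Let $c_{\rm SR}$, $c_{\rm EA}$ and $c_{\rm NS}$ be the least asymptotic total rates when all parties share randomness, entanglement or non-signaling correlations. We prove
$$c_{\rm NS}\le c_{\rm EA}\le c_{\rm SR}\le \tfrac{L+1}{2}\,c_{\rm NS},$$
and we show that all ratios allowed by this chain are approached by channels with large finite alphabets. In particular, EPR pairs between the receivers can save a factor arbitrarily close to $(L+1)/2$. On other channels, non-signaling correlations save the same factor over arbitrary multipartite entanglement. The main step is a pair of entropic converses: two receivers who reproduce certain nonlocal correlations from short messages must learn much about each other's inputs. We also show that the non-signaling rate region of every classical broadcast channel is its cut-set region.

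## 1. Introduction

*Channel simulation* is the task of reproducing a noisy channel from noiseless communication and a resource distributed in advance. For a classical point-to-point channel $W$ and free shared randomness, the reverse Shannon theorem [3] identifies the optimal rate with the capacity
$$C(W)=\max_{p_X} I(X:B).$$
Replacing randomness by entanglement, or even by arbitrary non-signaling correlations, does not change this rate [4].

Cheng, Gao and Berta [1] solved the simulation problem for quantum *broadcast* channels. In their model the sender has a private link to each of $L$ receivers and is entangled with each of them separately. The optimal rates are given by the multipartite mutual informations of the channel. For a classical channel their conditions read
$$\sum_{\ell\in S}r_\ell\ \ge\ \max_{p_X}\Big[\sum_{\ell\in S}H(B_\ell)-H(B_S|X)\Big]\qquad\text{for all }S\subseteq[L].\tag{1.1}$$
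This is the region that Cao, Ramakrishnan, Berta and Tomamichel [2] found for randomness shared in the same star pattern. Read together, the two theorems say that entanglement again has no advantage over randomness.

However, (1.1) depends on the receivers being initially independent, which prevents them from sharing any nonlocal correlation. This suggests the following question.

> If the receivers may be correlated with one another, by what factor can entanglement beat shared randomness in simulating a classical broadcast channel?

The difficulty lies in the converse. Once the receivers share randomness, (1.1) is no longer necessary, and we know of no formula that replaces it. The remaining standard tool, the cut-set bound, holds for all three resources and cannot separate them.

In this paper we show that the supremum of the factor is $(L+1)/2$. For two receivers, we construct a channel that costs $2k$ bits per use with entanglement and at least $3k-O(\log k)$ bits with shared randomness. A second channel costs $2k$ bits with non-signaling assistance and at least $3k-O(\log k)$ bits with entanglement. No classical two-receiver channel has a ratio above $3/2$.

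The constant has a simple explanation. Our channels give receiver $\ell$ a $k$-bit input $x_\ell$. They also give every pair of receivers the outputs of a nonlocal box on their two inputs. If the receivers can realize the box, $Lk$ bits suffice. Otherwise, we show that each pair costs about $k$ further bits, as if one member had to be told the input of the other. The total is then about $Lk+\binom L2k=\frac{L+1}{2}Lk$. To add these charges over overlapping pairs, we bound the information contained in the messages rather than their length.

Section 2 defines the models. Section 3 proves the two-receiver converses, Section 4 gives bounds valid for all classical channels, and Section 5 combines them. Two technical lemmas are proved in Appendix A.

### 1.1. Overview of Results

1) *Mutual ignorance.* A sender holds uniform $k$-bit inputs for a two-party box and sends each of two receivers at most $R$ bits per use. Add the first receiver's uncertainty about the second input to the second receiver's uncertainty about the first, conditioning on their whole shared resource. For suitable boxes and vanishing error, this sum is at most
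$$k+R/k+O(\log k)$$
per use, compared with the trivial bound $2k$. We prove this for a quantum box against shared randomness (Theorem 3.1), and for a non-signaling box against entanglement among all three parties (Theorem 3.3).

2) *Bounds for all classical channels.* Let $C_S$ be the capacity of the channel to the receivers in $S$, taken together. The non-signaling region is
$$\Big\{\vec r:\ \sum_{\ell\in S}r_\ell\ge C_S\ \text{ for all }S\subseteq[L]\Big\}$$
(Theorem 4.1). Thus the ordinary mutual information replaces the multipartite one. Shared randomness achieves a total rate within a factor $(L+1)/2$ of this region (Corollary 4.3).

3) *The sharp factor.* For $L\ge2$ and $1\le\alpha\le\beta\le(L+1)/2$, there are classical channels with $c_{\rm EA}/c_{\rm NS}\to\alpha$ and $c_{\rm SR}/c_{\rm NS}\to\beta$ (Theorem 5.1). For these channels we determine all three rate regions up to lower-order terms (Theorem 5.2).

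### 1.2. Related Work

The closest results are [1, 2], which concern independent receivers. Cuff, Permuter and Cover [6] gave inner and cut-set bounds for empirical coordination over a network with two private links. Managoli and Prabhakaran [7] studied broadcast channel synthesis from a common message. For one receiver, the gap between non-signaling and weaker assistance is small already for a single channel use [5]. Doolittle, Leditzky and Chitambar [8] found single-use advantages of entanglement in small networks, including broadcast networks. To our knowledge, the largest asymptotic advantage for simulating classical channels has not been determined before.

For the forward task of message transmission, nonlocal games were embedded into channels in [9]. Yao and Jafar [10] determined non-signaling capacity regions, for which the extremal gain is the number of users. These results do not bound simulation costs.

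Several ingredients are borrowed. Our quantum box uses the chained Bell correlations [11]. Lemma 3.2 is a weighted form of Janzer's count of degenerate even cycles [12]. Our second box is an additive sharing of a point function, in the sense of [13]. Encoding a decoder's signs in a quantum state, and bounding the information in that state, follows the lower bound of Kerenidis and de Wolf for locally decodable codes [14]. The proof of Theorem 4.1 uses the mean-zero decomposition of [1].

## 2. Notation and Information Quantities

Alphabets are finite, Hilbert spaces are finite-dimensional, and logarithms are binary. We write $[L]=\{1,\dots,L\}$ and $r_S=\sum_{\ell\in S}r_\ell$. The operator norm is $\|\cdot\|$ and the Schatten norms are $\|\cdot\|_p$. The symbols $H$, $I$ and $D(\cdot\|\cdot)$ denote von Neumann entropy, mutual information and relative entropy. Throughout, $k\ge2$ is an integer and $K=2^k$.

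A classical broadcast channel is a conditional distribution $W(b_1,\dots,b_L|x)$. A subscript $S\subseteq[L]$ on a channel or measure denotes a marginal, and $C_S:=C(W_S)$.

**Definition 2.1** (Protocols). A protocol for $W^{\otimes n}$ with message sets $\mathcal M_1,\dots,\mathcal M_L$ is a conditional distribution $P(m,b|x,m')$. The sender enters the input string $x$ and obtains $m=(m_1,\dots,m_L)$. Receiver $\ell$ enters $m'_\ell\in\mathcal M_\ell$ and obtains the output string $b_\ell$. The simulated channel and its error are
$$\widehat W(b|x)=\sum_mP(m,b|x,m),\qquad \varepsilon=\max_x\tfrac12\big\|\widehat W(\cdot|x)-W^{\otimes n}(\cdot|x)\big\|_1 .$$
We consider three classes of protocols.

- **SR.** All parties see a random variable $E$ independent of $x$. The messages are a randomized function of $(x,E)$, and $b_\ell$ is a function of $(m'_\ell,E)$. Any private randomness of the receivers is included in $E$.
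- **EA.** Each party measures its share of an arbitrary $(L+1)$-partite quantum state. We write $E$ for the joint system of all receivers. After adding ancillas, their measurements are projective.
- **NS.** Summing $P$ over the output of any one party gives a quantity independent of that party's input.

**Definition 2.2** (Regions and costs). For $\bullet\in\{\rm SR,EA,NS\}$, the region $\mathcal C_\bullet(W)$ consists of all $\vec r$ for which there are protocols of that class with $\varepsilon\to0$ and $\limsup_n\frac1n\log|\mathcal M_\ell|\le r_\ell$ for every $\ell$. The cost is
$$c_\bullet(W)=\min\{r_{[L]}:\vec r\in\mathcal C_\bullet(W)\}.$$

These regions are closed, upward closed and, by time sharing, convex. They satisfy $\mathcal C_{\rm SR}\subseteq\mathcal C_{\rm EA}\subseteq\mathcal C_{\rm NS}$.

The next two lemmas are used in Section 3.2 and proved in Appendix A.

**Lemma 2.3** (Filter). *Let $\mathsf G=\bigoplus_{u,y}\mathsf G_{u,y}$ with $y\in[K]$ and $\dim\mathsf G_{u,y}\ge\dim\mathsf E$. Let $\Pi_u$ and $\Pi_y$ be the associated projections. Let $\Psi\in\mathsf G\otimes\mathsf E$ be a unit vector, and let $h=H(Y|UE)$ in the state obtained by measuring $u,y$ and discarding $\mathsf G$. For every $\eta\ge1/k$ there is an operator $F$ on $\mathsf G$, commuting with all $\Pi_u$, such that*
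$$\|F\Psi\|\le1,\qquad|\langle\Psi,F\Psi\rangle|^2\ge\frac hk-3\eta,\qquad\|F\|^2\le\frac2{\eta^2},\qquad\max_y\|\Pi_yF\|^2\le\frac{2K^{-\eta}}\eta .$$

**Lemma 2.4** (Random signs). *Let $f=(f_z)$ be independent uniform signs. Let $\Lambda_f=\sum_zf_z\Lambda_z$, where the operators $\Lambda_z$ on $\mathsf G$ satisfy $\sum_z\Lambda_z^*\Lambda_z\le\nu\mathbb 1$ and $\sum_z\Lambda_z\Lambda_z^*\le\nu\mathbb 1$. For any ensemble of states $\rho_f$ on $\mathsf G$,*
$$\mathbb E_f\operatorname{Tr}[\rho_f\Lambda_f^*\Lambda_f]\le6\nu\,\big(I(f:G)+1\big).$$

## 3. Mutual Ignorance of Two Receivers

A *box* is a conditional distribution $Q(a,a'|x,y)$, with $x,y\in[K]$, in which the law of $a$ does not depend on $y$ and the law of $a'$ does not depend on $x$.

In an *$(n,R,\varepsilon)$ scheme* for $Q$, the sender holds independent uniform strings $X,Y\in[K]^n$. She sends messages $M$ and $M'$, each taking at most $2^{nR}$ values, to two receivers, who output $A$ and $A'$. The law of $(X,Y,A,A')$ must be within total variation distance $\varepsilon$ of the law produced by $Q^{\otimes n}$.

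In an SR scheme, $E$ is the shared randomness. In an EA scheme, $E$ may be any system that contains the shares of both receivers, taken after the sender's measurement and before theirs. Put
$$U=(M,X),\qquad V=(M',Y).$$
Their ranges $\mathcal U,\mathcal V$ have at most $2^{n(k+R)}$ elements. The *mutual ignorance* of the scheme is
$$\Gamma=\frac1n\big[H(Y|UE)+H(X|VE)\big].$$

Always $\Gamma\le2k$. Equality holds if the sender samples $A,A'$ herself and transmits them. For the boxes below, this takes very long messages.

### 3.1. Shared Randomness

We first define the *chained box* $Q^{\rm ch}$. A *chain* is a pair $c=(x_1,\dots,x_k;\,y_1,\dots,y_k)$ of sequences in $[K]$, neither of which has a repeated entry. Set
$$\theta_c(x_j)=\frac{(2j-2)\pi}{2k},\qquad\theta'_c(y_j)=\frac{(2j-1)\pi}{2k},$$
and give all other inputs the angle $0$.

For every chain $c$, the two parties share $N$ EPR pairs. On inputs $x,y$, they measure $\cos\theta\,\sigma_z+\sin\theta\,\sigma_x$ on their halves of these pairs, at angles $\theta_c(x)$ and $\theta'_c(y)$ respectively. This gives strings $a_c,a'_c\in\{\pm1\}^N$, whose entries differ independently with probability
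$$\sin^2\frac{\theta_c(x)-\theta'_c(y)}2.\tag{3.1}$$
The outputs of the box are $a=(a_c)_c$ and $a'=(a'_c)_c$.

Call $(x,y,a,a')$ *typical* if, for every $c$, the normalized Hamming distance between $a_c$ and $a'_c$ is within $1/(6k)$ of (3.1). We fix $N$ so large that the outcome is typical with probability at least $1-1/k$ on every input pair.

**Theorem 3.1** (Ignorance under shared randomness). *Every $(n,R,\varepsilon)$ SR scheme for $Q^{\rm ch}$ satisfies*
$$\Gamma\le(1+\varepsilon+2^{-n})\,k+R/k+12\log k .$$

The proof uses a dimension-free matrix inequality, which we apply once for each channel use.

**Lemma 3.2** (Repeated labels). *Let $T$ be a matrix with non-negative entries whose rows and columns carry labels in $[K]$. Let $\Pi_x$ project onto the rows labelled $x$, and $\Pi'_y$ onto the columns labelled $y$. Suppose that in every closed walk $u_1v_1\cdots u_kv_ku_1$ along non-zero entries, a label is repeated among $u_1,\dots,u_k$ or among $v_1,\dots,v_k$. Then*
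$$\|T\|_{2k}^{2k}\le k^{2k}\Big(\sum_x\|\Pi_xT\|_{2k}^{2k}+\sum_y\|T\Pi'_y\|_{2k}^{2k}\Big).$$

*Proof.* Let $\Sigma=TT^{\top}$. Then $\|T\|_{2k}^{2k}=\operatorname{Tr}\Sigma^k$ is the total weight of the closed walks. For $1\le d\le k-1$, the walks in which $u_j$ and $u_{j+d}$ have the same label have weight
$$w_d=\sum_x\operatorname{Tr}[\Pi_x\Sigma^d\,\Pi_x\Sigma^{k-d}]=\sum_{p,q}c_{pq}\lambda_p^d\lambda_q^{k-d}.$$
Here $\lambda_p\ge0$ are the eigenvalues of $\Sigma$, and $c_{pq}=\sum_x|\langle p|\Pi_x|q\rangle|^2$ is symmetric. For $\lambda,\lambda'\ge0$,
$$\lambda^d\lambda'^{\,k-d}+\lambda^{k-d}\lambda'^{\,d}\le\lambda\lambda'^{\,k-1}+\lambda^{k-1}\lambda'.$$
Together with Hölder's inequality, this gives
$$w_d\le w_1\le\Big\|\sum_x\Pi_x\Sigma\Pi_x\Big\|_k\|\Sigma\|_k^{k-1}.$$
The same argument applies to the columns. There are $\binom k2$ pairs of positions on each side, so
$$\|\Sigma\|_k\le k^2\max\Big\{\Big\|\sum_x\Pi_xTT^\top\Pi_x\Big\|_k,\ \Big\|\sum_y\Pi'_yT^\top T\Pi'_y\Big\|_k\Big\}.$$
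Taking $k$-th powers proves the lemma. ∎

*Proof of Theorem 3.1.* Fix a value of $E$, and let $\mu$ be the conditional law of $(U,V)$. Now $u$ determines $(x,a)$ and $v$ determines $(y,a')$. Let $J(u,v)\subseteq[n]$ be the set of coordinates $i$ at which $(x_i,y_i,a_i,a'_i)$ is typical.

*Step 1: Closed walks repeat a label.* Fix $i$, and label $u$ by $x_i$ and $v$ by $y_i$. Consider a closed walk $u_1v_1\cdots u_kv_ku_1$ all of whose edges are typical at $i$. If no label is repeated on either side, the labels form a chain $c$.

Follow the output strings for $c$ along the walk. Since $\sin^2(\pi/4k)<1/(3k)$, each of the first $2k-1$ edges has normalized Hamming distance below $1/(2k)$. The last edge has angle difference $\pi-\pi/(2k)$, so its distance exceeds $1-1/(2k)$. This contradicts the triangle inequality.

*Step 2: At each typical coordinate, one of the two inputs is nearly known.* Put
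$$\gamma=2n\log(4k)+\frac nk(2k+1+R).$$
Call a pair $(u,v)$ in the support of $\mu$ *bad* if, with $J=J(u,v)$,
$$\mu(y_{J\setminus S}|u)\,\mu(x_S|v)\le2^{-\gamma}\qquad\text{for all }S\subseteq J.$$
Fix $J\subseteq[n]$. Let $\mathcal E_J$ be the set of bad pairs with $J(u,v)=J$. Define
$$T_{uv}=\frac{\mu(u,v)}{\sqrt{\mu(u)\mu(v)}}$$
for $(u,v)\in\mathcal E_J$, and $T_{uv}=0$ otherwise. Testing $T$ on the unit vectors $(\sqrt{\mu(u)})_u$ and $(\sqrt{\mu(v)})_v$ gives $\mu(\mathcal E_J)\le\|T\|\le\|T\|_{2k}$.

By Step 1, Lemma 3.2 applies to $T$ and to its submatrices at every $i\in J$. Applying it at these coordinates in turn yields
$$\|T\|_{2k}^{2k}\le k^{2kn}\sum_{S\subseteq J}\ \sum_{x_S,\,y_{J\setminus S}}\big\|\Pi_{x_S}T\,\Pi'_{y_{J\setminus S}}\big\|_{2k}^{2k}.\tag{3.2}$$

Consider one block in this sum. Set $\alpha_u=\mu(y_{J\setminus S}|u)$ and $\beta_v=\mu(x_S|v)$. On its non-zero entries, $0<\alpha_u\beta_v\le2^{-\gamma}$. Summing over those entries, for any vectors $g,g'$,
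$$\Big|\sum T_{uv}g_ug'_v\Big|\le2^{-\gamma/2}\sum\mu(u,v)\frac{|g_u|}{\sqrt{\mu(u)\alpha_u}}\frac{|g'_v|}{\sqrt{\mu(v)\beta_v}}\le2^{-\gamma/2}\|g\|\|g'\|.$$
The last step is Cauchy–Schwarz, because within the block the row and column sums of $\mu$ are at most $\mu(u)\alpha_u$ and $\mu(v)\beta_v$.

Thus each of the at most $(2K)^n$ terms in (3.2) is at most $|\mathcal U|2^{-k\gamma}$. By the choice of $\gamma$,
$$\mu(\mathcal E_J)\le k^n\big((2K)^n|\mathcal U|\big)^{1/2k}\,2^{-\gamma/2}\le4^{-n}.$$
Summing over $J$, the bad pairs have probability at most $2^{-n}$.

*Step 3: Entropies.* Define the conditional distribution
$$q(y|u)=2^{-n}\sum_{S\subseteq[n]}\mu(y_S|u)K^{-(n-|S|)},$$
and define $q'(x|v)$ in the same way. Always $q(y|u)q'(x|v)\ge4^{-n}K^{-2n}$. If $(u,v)$ is not bad, then
$$q(y|u)q'(x|v)\ge4^{-n}2^{-\gamma}K^{-(2n-|J(u,v)|)}.$$
Entropy is at most cross-entropy. Averaging also over $E$, we obtain
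$$n\Gamma\le2n+\gamma+(2n-\mathbb E|J|)k+2^{-n}nk .$$
The error condition gives $\mathbb E|J|\ge n(1-1/k-\varepsilon)$. Hence
$$\Gamma\le(1+\varepsilon+2^{-n})k+R/k+2\log k+10,$$
which implies the claim because $k\ge2$. ∎

### 3.2. Shared Entanglement

The *sharing box* $Q^{\rm sh}$ outputs matrices $a,a'\in\mathbb F_2^{K\times K}$ that are uniformly distributed subject to
$$a+a'=e_{xy},$$
where $e_{xy}$ is the matrix unit. Each output alone is uniform, so this is a box.

**Theorem 3.3** (Ignorance under entanglement). *Every $(n,R,\varepsilon)$ EA scheme for $Q^{\rm sh}$ satisfies*
$$\Gamma\le(1+4\sqrt\varepsilon)\,k+R/k+37\log k .$$

The two entropies in $\Gamma$ concern overlapping quantum marginals. We avoid smoothing them simultaneously by placing one filter on each side of an inner product.

*Proof.* Let $\sum_{u,v}|u,v\rangle\langle u,v|\otimes\sigma_E^{uv}$ be the state after the sender's measurement. Choose purifications $\psi^{uv}\in\mathsf E'\otimes\mathsf E$ of the subnormalized states $\sigma_E^{uv}$, with $\mathsf E'\cong\mathsf E$. Set
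$$\mathsf G=\mathbb C^{\mathcal U}\otimes\mathbb C^{\mathcal V}\otimes\mathsf E',\qquad\Psi=\sum_{u,v}|u,v\rangle\otimes\psi^{uv}.$$
Let $\Pi_u$ and $\Pi'_v$ be the projections on $\mathsf G$ that fix $u$ and $v$.

*Step 1: Success as an average over signs.* Let $f=(f_1,\dots,f_n)$ consist of independent uniformly random functions $f_i:[K]^2\to\{\pm1\}$. For $a=(a_1,\dots,a_n)$, put
$$\chi_f(a)=\prod_i\prod_{z\in[K]^2}f_i(z)^{a_i(z)}.$$
Let $\{D^u_a\}$ and $\{D'^{\,v}_{a'}\}$ be the receivers' projective measurements, and define the Hermitian unitaries
$$\mathsf A_f=\sum_{u,a}\chi_f(a)\,\Pi_u\otimes D^u_a,\qquad\mathsf A'_f=\sum_{v,a'}\chi_f(a')\,\Pi'_v\otimes D'^{\,v}_{a'}.$$
Let $\hat f_i$ be multiplication by $f_i(x_i,y_i)$ on $\mathsf G$. By orthogonality of characters,
$$\Omega=\mathbb E_f\big[\mathsf A_f\,\hat f_1\cdots\hat f_n\,\mathsf A'_f\big]\tag{3.3}$$
is the projection onto the event that $a_i+a'_i=e_{x_iy_i}$ for all $i$. Therefore $\|\Psi-\Omega\Psi\|\le\sqrt\varepsilon$.

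*Step 2: An information bound.* Let $\rho_f$ be the marginal of $\mathsf A'_f\Psi$ on $\mathsf G$. The pinching inequality gives
$$\rho_f\le|\mathcal V|\sum_v\Pi'_v\rho_f\Pi'_v .$$
The pinched state does not depend on $f$, because for fixed $v$ the operator $\mathsf A'_f$ is a unitary on $\mathsf E$. With $I_i=I(f_i:G|f_{<i})$, it follows that
$$\sum_iI_i=I(f:G)\le\log|\mathcal V|\le n(k+R).\tag{3.4}$$

*Step 3: Two filters.* Fix $i$, and put
$$h_i=H(Y_i|UY_{>i}E),\qquad h'_i=H(X_i|VX_{>i}E),\qquad\eta=\frac{6\log k}k.$$
Apply Lemma 2.3 to $Y_i$, with conditioning variable $(U,Y_{>i})$, to obtain $F$. Apply it to $X_i$, with conditioning variable $(V,X_{>i})$, to obtain $F'$.

For vectors $\phi,\phi'$ of norm at most one, the norm of their Gram matrix gives
$$|\langle\Psi,\phi\rangle|^2+|\langle\Psi,\phi'\rangle|^2\le1+|\langle\phi,\phi'\rangle|.$$
Take $\phi=\Omega F\Psi$ and $\phi'=\Omega F'\Psi$. Inserting $\Omega$ lowers each squared overlap with $\Psi$ by at most $2\sqrt\varepsilon$. Hence
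$$\frac{h_i+h'_i}k\le1+6\eta+4\sqrt\varepsilon+|\langle F\Psi,\Omega F'\Psi\rangle|.\tag{3.5}$$

*Step 4: The cross term is small.* The filter $F$ commutes with $\mathsf A_f$ and with $\hat f_j$ for $j>i$. The filter $F'$ commutes with $\mathsf A'_f$. Define
$$\Lambda_f=F^*\hat f_1\cdots\hat f_i\,F'.$$
Then (3.3) gives
$$|\langle F\Psi,\Omega F'\Psi\rangle|^2=\big|\mathbb E_f\langle\hat f_{i+1}\cdots\hat f_n\mathsf A_f\Psi,\ \Lambda_f\mathsf A'_f\Psi\rangle\big|^2\le\mathbb E_f\operatorname{Tr}[\rho_f\Lambda_f^*\Lambda_f].\tag{3.6}$$

Fix $f_{<i}$. For $z\in[K]^2$, let $P_z$ project onto $(x_i,y_i)=z$. Then $\Lambda_f=\sum_zf_i(z)\Lambda_z$, where
$$\Lambda_z=F^*P_z\hat f_1\cdots\hat f_{i-1}F'.$$
By Lemma 2.3, both $\|P_zF\|^2$ and $\|P_zF'\|^2$ are at most $2K^{-\eta}/\eta$. Consequently,
$$\sum_z\Lambda_z^*\Lambda_z\le\frac{2K^{-\eta}}\eta F'^*F'\le\nu\mathbb 1,\qquad\sum_z\Lambda_z\Lambda_z^*\le\frac{2K^{-\eta}}\eta F^*F\le\nu\mathbb 1,$$
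where $\nu=4K^{-\eta}/\eta^3\le1/(54k^3)$.

The operator $\Lambda_f$ does not depend on $f_{>i}$. We may therefore apply Lemma 2.4 to the states $\mathbb E_{f_{>i}}\rho_f$ and then average over $f_{<i}$. This bounds (3.6) by $(I_i+1)/(9k^3)$.

*Step 5: Summation.* By the chain rule, $n\Gamma=\sum_i(h_i+h'_i)$. Average (3.5) over $i$, and use concavity of the square root together with (3.4):
$$\Gamma\le(1+4\sqrt\varepsilon)k+36\log k+\frac13\sqrt{\frac{1+k+R}k}.$$
The last term is at most $1+R/k$, which finishes the proof. ∎

## 4. Non-Signaling Simulation and Nested Coding

We now turn to arbitrary classical broadcast channels.

**Theorem 4.1** (Non-signaling region). *For every classical broadcast channel $W$,*
$$\mathcal C_{\rm NS}(W)=\{\vec r:\ r_S\ge C_S\ \text{ for all }S\subseteq[L]\}.$$

*Proof. Converse.* After summing over $b_{S^c}$, a non-signaling protocol does not depend on $m'_{S^c}$. Hence
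$$\widehat W_S(b_S|x)=\sum_mP(m,b_S|x,m_S)\le\sum_{m'_S}\sum_mP(m,b_S|x,m'_S).$$
The right-hand side is independent of $x$ and has total mass $\prod_{\ell\in S}|\mathcal M_\ell|$. So the mutual information across $\widehat W_S$ is at most $\sum_{\ell\in S}\log|\mathcal M_\ell|$. For an i.i.d. capacity-achieving input, continuity of entropy shows that it is at least $nC_S-o(n)$.

*Achievability.* Suppose $r_J\ge C_J+2\delta$ for all non-empty $J$, where $\delta>0$. Let $M_\ell=|\mathcal M_\ell|=\lceil2^{nr_\ell}\rceil\ge2$, and fix $\varepsilon\in(0,1)$. Let $\tau$ be the uniform distribution on output strings. Let $q^J$ be the capacity-achieving output distribution of $W_J$, so that $D(W_J(\cdot|x)\|q^J)\le C_J$ for every letter $x$.

We first choose a background distribution. Start with $\tau$ and the distributions $(q^J)^{\otimes n}\otimes\tau_{J^c}$, and close this family under the operations $(\alpha,\beta)\mapsto\alpha_S\otimes\beta_{S^c}$. Every member is specified by a partition of $[L]$ and a starting distribution for each part. So the family has at most $\kappa$ members, with $\kappa$ depending only on $L$. Its average $\omega$ satisfies, for all $J$,
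$$\omega_J\otimes\omega_{J^c}\le\kappa\omega,\qquad\omega_J\otimes\tau_{J^c}\le\kappa\omega,\qquad(q^J)^{\otimes n}\le\kappa\omega_J,\qquad\tau_J\le\kappa\omega_J.\tag{4.1}$$

Next we truncate the channel. Delete from $W^{\otimes n}(\cdot|x)$ every $b$ such that
$$W_J^{\otimes n}(b_J|x)>2^{n(C_J+\delta)}(q^J)^{\otimes n}(b_J)\quad\text{for some }J\neq\varnothing.$$
Multiply the remainder by $1-\varepsilon$, and distribute the missing mass according to $\tau$. By Chebyshev's inequality, the resulting channel $\widetilde W$ has error at most $\varepsilon+o(1)$. Moreover,
$$\widetilde W\ge\varepsilon\tau,\qquad\widetilde W_J\le2\kappa\,2^{n(C_J+\delta)}\omega_J.$$
Define
$$p_J=\prod_{\ell\in J}M_\ell^{-1}\prod_{\ell\notin J}(1-M_\ell^{-1}),\qquad\Delta=\sum_{J\ne\varnothing}p_J\,\widetilde W_J\otimes\omega_{J^c}.$$
The measure $\Delta$ depends on $x$, but its total mass $1-p_\varnothing$ does not. By (4.1), $0\le\Delta\le\zeta_n\omega$ with $\zeta_n\to0$, uniformly in $x$.

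We cancel the dependence on $x$ with the mean-zero decomposition. For signed measures, let
$$\mathrm E_\ell\alpha=\alpha_{[L]\setminus\{\ell\}}\otimes\tau_\ell,\qquad\mathrm T_S=\prod_{\ell\in S}(\mathrm{id}-\mathrm E_\ell)\prod_{\ell\notin S}\mathrm E_\ell.$$
Then $\sum_S\mathrm T_S=\mathrm{id}$, and $\mathrm E_\ell\mathrm T_S=0$ for $\ell\in S$. For each $J\subseteq[L]$, set
$$W^{(J)}=\widetilde W_J\otimes\omega_{J^c}-\sum_{\varnothing\ne S\subseteq J^c}\frac{\mathrm T_S\Delta}{\prod_{\ell\in S}(1-M_\ell^{-1})}.$$
These kernels have three properties.

(a) *They are channels for large $n$.* Each subtracted term has total mass zero. Also, $\mathrm T_S\Delta$ is a signed sum of the measures $\Delta_{S'}\otimes\tau_{S'^c}$ with $S'\subseteq S\subseteq J^c$. By (4.1), each of these is at most $\kappa\zeta_n\,\tau_J\otimes\omega_{J^c}$. The whole correction is thus at most $8^L\kappa\zeta_n\,\tau_J\otimes\omega_{J^c}$ in absolute value. The first term is at least $\varepsilon\,\tau_J\otimes\omega_{J^c}$.

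(b) *For $\ell\notin J$, we have $\mathrm E_\ell W^{(J)}=\mathrm E_\ell W^{(J\cup\{\ell\})}$.* The first terms have the same image, and $\mathrm E_\ell$ annihilates the corrections with $\ell\in S$.

(c) *The mixture $\sum_Jp_JW^{(J)}$ is independent of $x$.* Since $\sum_{J\subseteq S^c}p_J=\prod_{\ell\in S}(1-M_\ell^{-1})$, it equals
$$p_\varnothing\omega+\Delta-\sum_{S\ne\varnothing}\mathrm T_S\Delta=p_\varnothing\omega+(1-p_\varnothing)\tau .$$

Finally, let
$$P(m,b|x,m')=\frac{W^{(J)}(b|x)}{M_1\cdots M_L},\qquad J=\{\ell:m_\ell=m'_\ell\}.$$
By (b) no receiver signals, and by (c) the sender does not signal. The simulated channel is $W^{([L])}=\widetilde W$. Letting $\varepsilon,\delta\to0$ completes the proof. ∎

With shared randomness we use a standard successive-refinement scheme, in which each receiver also reconstructs the outputs of its predecessors.

**Proposition 4.2** (Nested coding). *For every classical broadcast channel and every ordering of the receivers,*
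$$(C_{[1]},C_{[2]},\dots,C_{[L]})\in\mathcal C_{\rm SR}(W).$$

*Proof.* The sender announces the type $p$ of her input to everyone, using $O(\log n)$ bits. Let $q$ be the output distribution of $W$ under $p$. Set $d_j=n\big(I(X:B_j|B_{<j})_p+\delta\big)$, where $\delta>0$.

At stage $j$, the shared randomness supplies, for each $p$ and $b_{<j}$, a list of $N_j=\lceil2^{d_j+n\delta}\rceil$ independent samples from $q^{\otimes n}(\cdot|b_{<j})$. For a sample $b_j$, put
$$\lambda_j=\frac{W^{\otimes n}(b_j|x,b_{<j})}{q^{\otimes n}(b_j|b_{<j})}.$$
The sender accepts it with probability $2^{-d_j}\lambda_j\mathbf 1\{\lambda_j\le2^{d_j}\}$. She sends the first accepted index to receivers $j,\dots,L$. If no sample is accepted, she sends arbitrary indices from then on.

Each trial succeeds with probability at most $2^{-d_j}$. So any $b_j$ with $\lambda_j\le2^{d_j}$ is selected with probability at least
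$$W^{\otimes n}(b_j|x,b_{<j})\big(1-(1-2^{-d_j})^{N_j}\big)\ge W^{\otimes n}(b_j|x,b_{<j})\big(1-e^{-2^{n\delta}}\big).$$
Under $W^{\otimes n}(\cdot|x)$, the variable $\log\lambda_j$ has mean $d_j-n\delta$ and is a sum of $n$ independent terms of size $O(\log n)$. By Chebyshev's inequality, the error vanishes uniformly in $x$.

By the chain rule, receiver $j$ gets at most $n(C_{[j]}+2j\delta)+O(\log n)$ bits. Now let $\delta\to0$. ∎

**Corollary 4.3.** *Every classical broadcast channel satisfies $c_{\rm SR}\le\frac{L+1}2c_{\rm NS}$.*

*Proof.* Take $\vec r\in\mathcal C_{\rm NS}(W)$, and order the receivers so that $r_1\le\dots\le r_L$. By Proposition 4.2, Theorem 4.1 and Chebyshev's sum inequality,
$$c_{\rm SR}\le\sum_jC_{[j]}\le\sum_jr_{[j]}=\sum_\ell(L+1-\ell)\,r_\ell\le\frac{L+1}2\sum_\ell r_\ell.\qquad∎$$

## 5. Broadcast Channel Simulation with Entangled Receivers

**Theorem 5.1** (The sharp factor). *Let $L\ge2$.*

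*(i) Every classical broadcast channel with $L$ receivers satisfies*
$$c_{\rm NS}\le c_{\rm EA}\le c_{\rm SR}\le\frac{L+1}2\,c_{\rm NS}.$$

*(ii) For all $1\le\alpha\le\beta\le\frac{L+1}2$, there is a sequence of such channels along which*
$$c_{\rm EA}/c_{\rm NS}\to\alpha,\qquad c_{\rm SR}/c_{\rm NS}\to\beta.$$

*In particular, over classical channels with $c_{\rm NS}>0$,*
$$\sup_W\frac{c_{\rm SR}(W)}{c_{\rm EA}(W)}=\sup_W\frac{c_{\rm EA}(W)}{c_{\rm NS}(W)}=\frac{L+1}2.$$

The channels in (ii) are built from the boxes of Section 3. For a box $Q$, the channel $W[Q]$ has input $(x_1,\dots,x_L)\in[K]^L$. Independently for each pair $j<\ell$, it samples
$$(a_{j\ell},a_{\ell j})\sim Q(\cdot,\cdot|x_j,x_\ell).$$
Receiver $\ell$ obtains $x_\ell$ and $(a_{\ell j})_{j\ne\ell}$. The outputs of a set $S$ contain $x_S$, and their law depends only on $x_S$. Hence $C_S=|S|k$.

Let $W^0$ be the channel that gives receiver $\ell$ only $x_\ell$. For non-negative integers with $s=s_0+s_1+s_2\ge1$, define
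$$W_k=(W^0)^{\otimes s_0}\otimes W[Q^{\rm ch}]^{\otimes s_1}\otimes W[Q^{\rm sh}]^{\otimes s_2}$$
and
$$\mathcal R(t)=\Big\{\vec r:\ r_S\ge\Big(s|S|+t\tbinom{|S|}2\Big)k\ \text{ for all }S\subseteq[L]\Big\}.$$

**Theorem 5.2** (Rate regions of the extremal channels). *We have*
$$\mathcal C_{\rm NS}(W_k)=\mathcal R(0),\qquad\mathcal C_{\rm EA}(W_k)\supseteq\mathcal R(s_2),\qquad\mathcal C_{\rm SR}(W_k)\supseteq\mathcal R(s_1+s_2).$$
*Conversely, let $t=s_2$ for EA and $t=s_1+s_2$ for SR. Every rate vector in the corresponding region satisfies*
$$r_S\ge\Big(s|S|+t\tbinom{|S|}2\Big)k-O(\log k)\qquad\text{for all }S\subseteq[L],$$
*where the implied constant depends only on $L$ and $s$.*

**Remark 5.3.** The saving for $W[Q^{\rm ch}]$ uses only EPR pairs between pairs of receivers. The sender is classical, and the simulation is exact for a single channel use. In contrast, the converse for $W[Q^{\rm sh}]$ allows any finite-dimensional state shared by all $L+1$ parties. By teleportation, it also covers quantum messages if each qubit is counted as two bits.

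**Remark 5.4.** The alphabets of $W_k$ grow rapidly with $k$, and we do not claim that any fixed channel attains the suprema. We also do not determine $\mathcal C_{\rm SR}$ or $\mathcal C_{\rm EA}$ for a general channel.

*Proof of Theorem 5.1.* Part (i) follows from the inclusions between the protocol classes and Corollary 4.3.

For (ii), Theorem 5.2 gives $c_{\rm NS}(W_k)=sLk$ and, as $k\to\infty$,
$$\frac{c_{\rm EA}(W_k)}{c_{\rm NS}(W_k)}\to1+\frac{s_2}s\cdot\frac{L-1}2,\qquad\frac{c_{\rm SR}(W_k)}{c_{\rm NS}(W_k)}\to1+\frac{s_1+s_2}s\cdot\frac{L-1}2 .$$
These limits are dense in the stated range of $(\alpha,\beta)$. ∎

*Proof of Theorem 5.2.* The non-signaling region follows from Theorem 4.1, since $W_k$ has $C_S=s|S|k$.

*Achievability.* By Proposition 4.2, each factor of $W_k$ can be simulated with shared randomness at rates $(k,2k,\dots,Lk)$, in any order. The factor $W^0$ needs only $(k,\dots,k)$. With entanglement the same is true of $W[Q^{\rm ch}]$: receiver $\ell$ is sent $x_\ell$ and measures its EPR pairs.

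Adding rates gives every permutation of the vector
$$\big(sk+(j-1)tk\big)_{j=1}^L.$$
The set function defining $\mathcal R(t)$ is supermodular, so these vectors are its vertices [18]. Time sharing gives all of $\mathcal R(t)$.

*Converse.* Take a sequence of protocols achieving $\vec r$, and run them on uniform inputs. Let $X_\ell\in[K]^{sn}$ be the input string addressed to receiver $\ell$, and let $M_\ell$ now denote its message. Let $E$ be as in Definition 2.1; it is independent of the inputs.

Fix $S$ and $\ell\in S$. Since $M_\ell$ is classical,
$$\begin{aligned}\log|\mathcal M_\ell|&\ge I(X_S:M_\ell|E)\\&\ge|S|snk-H(X_\ell|M_\ell E)-\sum_{j\in S\setminus\{\ell\}}H(X_j|X_\ell M_\ell E).\end{aligned}$$
Receiver $\ell$ recovers $X_\ell$ with vanishing error. Data processing and Fano's inequality therefore give $H(X_\ell|M_\ell E)=o(n)$. Summing over $\ell\in S$,
$$r_S\ge|S|^2sk-\sum_{\{j,\ell\}\subseteq S}\Gamma_{j\ell},\tag{5.1}$$
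where the sum is over pairs of distinct receivers and
$$\Gamma_{j\ell}=\limsup_n\frac1n\big[H(X_j|X_\ell M_\ell E)+H(X_\ell|X_jM_jE)\big].$$

Fix such a pair. Split each input string into three parts, one for each kind of factor in $W_k$. By strong subadditivity, $\Gamma_{j\ell}$ is at most the sum of the three corresponding expressions. A part with $s_i$ factors contributes at most $2s_ik$.

For either box part, the protocol induces a two-receiver scheme of blocklength $s_in$ with vanishing error. All other inputs serve as private randomness of the sender. Its message rate is at most $r_S/s_i+o(1)$.

Theorem 3.3 applies to the sharing part in both models, because an SR protocol is an EA protocol whose shares are copies of $E$. Theorem 3.1 applies to the chained part in the SR model. Whenever one of these theorems applies, the contribution of that part is at most
$$s_i(k+37\log k)+r_S/k.$$
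Therefore
$$\Gamma_{j\ell}\le(2s-t)k+37t\log k+2r_S/k .$$
Substituting into (5.1) gives
$$\Big(1+\frac{|S|(|S|-1)}k\Big)r_S\ge\Big(s|S|+t\tbinom{|S|}2\Big)k-37t\tbinom{|S|}2\log k .$$
Dividing by the prefactor lowers the bound by at most a constant depending on $L$ and $s$. This proves the claim. ∎

## Appendix A. Technical Lemmas

**Fact A.1** (Quantum substate theorem [15]). *Let $\sigma,\sigma'$ be states with $D(\sigma\|\sigma')<\infty$, and let $t\in(0,1)$. There is a state $\rho$ such that*
$$\|\sqrt\rho\sqrt\sigma\|_1^2\ge t,\qquad\rho\le t^{-1}\,2^{(D(\sigma\|\sigma')+1)/(1-t)}\,\sigma'.$$

*Proof of Lemma 2.3.* If $h/k\le2\eta$, take $F=0$. Otherwise set $t=h/k-\eta\in(\eta,1)$, and write
$$\delta=2K^{-\eta}/\eta,\qquad C=2/\eta^2.$$

Let $\sigma_{YUE}$ be the measured state. Its relative entropy with respect to $K^{-1}\mathbb 1_Y\otimes\sigma_{UE}$ is $k-h=(1-t-\eta)k$. Since $\eta k\ge1$, Fact A.1 gives a state $\rho$ whose squared fidelity with $\sigma$ is at least $t$, and for which
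$$\rho_{YUE}\le t^{-1}2^{(1-\eta k)/(1-t)}\,\mathbb 1_Y\otimes\sigma_{UE}\le\delta\,\mathbb 1_Y\otimes\sigma_{UE}.$$
Dephasing $Y$ and $U$ preserves both properties. So we may assume that $\rho$ has blocks $\rho_{u,y}\le\delta\sigma_u$, where $\sigma_u$ are the blocks of $\sigma_{UE}$. Put $\rho_u=\sum_y\rho_{u,y}$. Uhlmann's theorem, applied in each block, gives a unit vector $\Phi\in\mathsf G\otimes\mathsf E$ with measured state $\rho$ and $\langle\Psi,\Phi\rangle\ge\sqrt t$.

To control the marginal on $UE$, we use the contractions of Datta and Renner [16], with inverses taken on the support:
$$\Theta_u=(C\sigma_u)^{1/2}(C\sigma_u+\rho_u)^{-1/2},\qquad\Theta=\sum_u\Pi_u\otimes\Theta_u.$$
From $\Theta_u(C\sigma_u+\rho_u)\Theta_u^*=C\sigma_u$ we get
$$\Theta_u\rho_u\Theta_u^*\le C\sigma_u,\qquad\Theta_u\rho_{u,y}\Theta_u^*\le\delta\,\Theta_u\sigma_u\Theta_u^*\le\delta\sigma_u.\tag{A.1}$$
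Operator monotonicity of the square root gives $\operatorname{Tr}[(C\sigma_u+\rho_u)\Theta_u]\ge C\operatorname{Tr}\sigma_u$. Since $\mathbb 1-\operatorname{Re}\Theta_u\ge0$,
$$\|\Psi-\Theta^*\Psi\|^2\le2\sum_u\operatorname{Tr}[\sigma_u(\mathbb 1-\operatorname{Re}\Theta_u)]\le\frac2C\sum_u\operatorname{Tr}[(C\sigma_u+\rho_u)(\mathbb 1-\operatorname{Re}\Theta_u)]\le\frac2C=\eta^2.$$
Thus $\Xi=\Theta\Phi$ has norm at most one, and
$$|\langle\Psi,\Xi\rangle|^2\ge(\sqrt t-\eta)^2\ge h/k-3\eta.$$

Regard $\Pi_u\Psi$ and $\Pi_u\Xi$ as linear maps $\Psi_u,\Xi_u:\mathsf E^*\to\Pi_u\mathsf G$. After transposition, (A.1) reads
$$\Xi_u^*\Xi_u\le C\,\Psi_u^*\Psi_u,\qquad\Xi_u^*\Pi_y\Xi_u\le\delta\,\Psi_u^*\Psi_u.$$
Let $F=\bigoplus_u\Xi_u\Psi_u^+$, where $\Psi_u^+$ is the pseudoinverse. Then $F\Psi=\Xi$, $\|F\|^2\le C$ and $\|\Pi_yF\|^2\le\delta$. ∎

*Proof of Lemma 2.4.* We first prove a moment bound of operator Khintchine type (cf. [17]). Let $\xi(f)=\sum_Z\big(\prod_{z\in Z}f_z\big)\xi_Z$ be a $\mathsf G$-valued multilinear polynomial of degree at most $d$. The coefficient of $\Lambda_f\xi(f)$ at $Z$ is
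$$\sum_{z\in Z}\Lambda_z\xi_{Z\setminus\{z\}}+\sum_{z\notin Z}\Lambda_z\xi_{Z\cup\{z\}}.$$
By Cauchy–Schwarz and $\sum\Lambda_z^*\Lambda_z\le\nu\mathbb 1$, the squared norms of the first sums add up to at most $(d+1)\nu\,\mathbb E\|\xi\|^2$. By $\sum\Lambda_z\Lambda_z^*\le\nu\mathbb 1$, those of the second sums add up to at most $d\nu\,\mathbb E\|\xi\|^2$. Hence
$$\mathbb E\|\Lambda_f\xi\|^2\le4(d+1)\nu\,\mathbb E\|\xi\|^2,$$
and the same holds for $\Lambda_f^*$.

Starting from a constant vector and applying $\Lambda_f$ and $\Lambda_f^*$ alternately, we obtain
$$\mathbb E(\Lambda_f^*\Lambda_f)^m\le(4\nu)^m\,m!\,\mathbb 1\qquad(m\ge0).$$
It follows that $\mathbb E\exp(\Lambda_f^*\Lambda_f/8\nu)\le2\cdot\mathbb 1$.

Let $\bar\rho=\mathbb E\rho_f$. Measure $f$ and then $\Lambda_f^*\Lambda_f$, both in the given ensemble and in the ensemble whose states all equal $\bar\rho$. Data processing and the classical variational formula for relative entropy give
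$$\frac1{8\nu}\mathbb E\operatorname{Tr}[\rho_f\Lambda_f^*\Lambda_f]\le(\ln2)\,I(f:G)+\ln\mathbb E\operatorname{Tr}\big[\bar\rho\,e^{\Lambda_f^*\Lambda_f/8\nu}\big]\le(\ln2)\big(I(f:G)+1\big).$$
Since $8\ln2<6$, the lemma follows. ∎
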